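# One Two–Neuron Recurrent Network Implements Every Finite State Machine Driven by Well-Spaced Input Pulses

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We prove that a single discrete-time network of two logistic neurons has infinitely many attractive cycles, among which one input pulse can produce any prescribed finite table of transitions, phases included. This network implements every finite state machine by a choice of input weights alone. States are attractors, and symbols are one-step pulses. The pulses may arrive at arbitrary times, provided that they are separated by a delay depending on the machine. Each implementation tolerates sufficiently small noise on strings of any length. One neuron is not enough. If pulses may last two steps, such networks are topologically generic in an open set of weights. These results give no bound on the delay or the precision. If the pulses are clocked and the recurrent weights may depend on the number $m$ of states, delay $O(m^2)$ and weights of $O(m^2)$ bits suffice.

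## 1 Introduction

This paper is concerned with how much finite state behaviour can be held by the attractors of a very small recurrent network. Tiňo, Horne and Giles [20] studied the position, stability and bifurcations of the fixed points of two logistic neurons. They hoped that such knowledge would shed light on the *neural complexity* of a finite state machine, the least number of neurons needed to mimic it. Their picture was that a network acquires a machine through bifurcations that create attractors and shape their basins.

For threshold neurons and constant delay, the worst-case complexity of an $m$-state machine with binary input is of order $\sqrt m$ [1, 8, 9]. Stable encodings in sigmoid networks, such as [15], also use more neurons as $m$ grows. So do the attractor networks of Ashwin and Postlethwaite [2], which have one neuron per state. Sigmoid networks of fixed size can simulate Turing machines [10], but they rely on unbounded precision of the state. Under noise only regular languages can be recognized [4, 13].

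Two neurons are known to be capable of chaos [21], and special parameters of the logistic map encode undecidable sets [18]. Neither fact provides a memory that responds correctly to inputs.

We show that, when time is allowed between symbols, the picture of [20] can be carried out for all machines at once within the two–neuron network studied there. The main result, Theorem 2, gives **one choice of four weights and two biases** with the following property. The network has infinitely many attractive cycles. Given finitely many points on them, and an arbitrary target point on the cycles for each, a single input pulse sends every point into phase with its target. A pulse is described by two real numbers, however long the table of transitions is.

It follows that this network implements every finite state machine, with one pulse per symbol and no clock, as long as the pulses are far enough apart. The result is optimal in two respects: one neuron cannot count modulo three, and no number of neurons recognizes more than the regular languages under noise.

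The proof uses Newhouse's theorem on persistent tangencies [14, 17, 7]. It also uses the rescaling of return maps and the thick Cantor sets near the Chebyshev polynomial, both of which come from Palis and Takens [16] (see also [3]). We prove the versions of these two tools that we need. Lemma 6 is in the spirit of Schmidt's games [19] and of intersection theorems for thick sets [5]. The new step is to saturate the neurons with a pulse, so that all the stored points are injected into a thick basin boundary, where they can be steered independently.

Section 2 collects the definitions. In section 3 we locate homoclinic tangencies in the network and describe the dynamics near them. Section 4 contains the steering argument and the polynomial bounds for clocked inputs. The universal network is constructed in section 5.

## 2 Dynamical systems

Let $g(\ell)=1/(1+e^{-\ell})$. For $z=(x,y)$ put $u_1(z)=ax+by+t_1$ and $u_2(z)=cx+dy+t_2$. One step of the network with external input $v=(v_1,v_2)$ is
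$$F_v(z)=\big(g(u_1(z)+v_1),\;g(u_2(z)+v_2)\big),\qquad F=F_0. \tag{1}$$
If $ad\ne bc$, then $F$ is an analytic diffeomorphism of $\mathbb R^2$ onto $(0,1)^2$. Every input symbol $\alpha$ has its own input line with weights $v_\alpha$. Presenting $\alpha$ means applying $F_{v_\alpha}$ once. We call this a *pulse*. Between pulses the network runs under $F$.

Consider a machine with state set $Q$, transition function $\delta$ and a set of accepting states. The network *implements* it with delay $T$ if there are disjoint nonempty compact sets $D_q\subset[0,1]^2$ such that
$$F^{T-1}F_{v_\alpha}(D_q)\subset\operatorname{int}D_{\delta(q,\alpha)}\quad\text{for all }q,\alpha, \tag{2}$$
and there is one affine output function that is positive on the left side of (2) when $\delta(q,\alpha)$ is accepting, and negative there otherwise. This describes pulses arriving exactly every $T$ steps.

The implementation is *asynchronous* if also $F(D_q)\subset\operatorname{int}D_q$. The state is then held indefinitely, and the next pulse may come at any time at least $T$ steps after the last. In both cases compactness shows that sufficiently small errors in the weights, and sufficiently small noise at every step, do no harm on strings of any length.

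A cycle is *attractive* if its multipliers lie inside the unit circle. For a point $z$ on such a cycle, put
$$B(z)=\{z':\ |F^n(z')-F^n(z)|\to0\}.$$
This set is open, and $F^{-1}B(Fz)=B(z)$. The cycle and any compact subset of $B(z)$ persist under small changes of the weights.

Let $p$ be a saddle fixed point with stable and unstable manifolds $W^s,W^u$. A point of $W^s\cap W^u$ other than $p$ is *homoclinic*. A quadratic homoclinic tangency *unfolds generically* along a curve of parameters if the signed distance between the two tangent arcs has nonzero derivative. We use the following form of the theorem of Newhouse and Robinson [14, 17], given in [7] and [6]. The case of the Hénon family is treated in [11].

**Theorem N:** *Let a smooth one-parameter family of surface diffeomorphisms generically unfold a quadratic homoclinic tangency of a saddle whose Jacobian has modulus less than one. Arbitrarily near the tangency parameter there are open intervals with a dense subset of parameters at which the continuation of the same saddle has a quadratic homoclinic tangency that the family unfolds generically.*

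We call these *Newhouse intervals*. The theorem involves only a neighbourhood of the homoclinic orbit, so it applies to (1).

The *gaps* of a Cantor set $K\subset\mathbb R$ are the components of $\mathbb R\setminus K$. We say that $K$ is *$\tau$-thick* if $\operatorname{dist}(G,G')\ge\tau\min(|G|,|G'|)$ for any two distinct gaps of which at least one is bounded.

## 3 Qualitative analysis

Consider the networks
$$s(x,y)=w+2(h-w)x+\frac{4x-3y}{\varepsilon^2},\qquad F(x,y)=\big(g(2\varepsilon s+\beta x),\ g(\ln2+3\varepsilon s)\big). \tag{3}$$
They have the form (1), with $ad-bc=-9\beta/\varepsilon$. For $\beta=0$ the next value of $s$ is a function $\tilde f$ of its present value. Since
$$g(2\varepsilon s)=\tfrac12+\tfrac12\varepsilon s+O(\varepsilon^3),\qquad g(\ln2+3\varepsilon s)=\tfrac23+\tfrac23\varepsilon s-\tfrac13\varepsilon^2s^2+O(\varepsilon^3),$$
we have
$$\tilde f(s)=f_h(s)+O(\varepsilon),\qquad f_h(s)=s^2+h, \tag{4}$$
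with all derivatives in $(s,h,w)$ on compact sets. The corner $o=(0,0)$ of the state space has $s(o)=w$.

Below, the parameter $\omega$ is either the pair $(h,w)$ or the list of all six coefficients of (1).

**Lemma 1:** *Let $p$ be a saddle with eigenvalues $\sigma<-1$ and $\lambda_0$, where $0<|\lambda_0|<|\sigma|^{-3}$. Locally in $\omega$, there are a constant $\lambda<|\sigma|^{-3}$ and coordinates $(\xi,\eta)$, analytic in $(z,\omega)$, with the following properties. The $\xi$-axis and the $\eta$-axis are the local unstable and stable manifolds, $F(\xi,0)=(\sigma\xi,0)$, and*
$$E_n(\xi,\eta):=F^n(\sigma^{-n}\xi,\eta)=\big(\xi+o(1),\ O(\lambda^n)\big) \tag{5}$$
*on the square $|\xi|,|\eta|\le1$, together with all derivatives in $(\xi,\eta,\omega)$.*

*Proof:* Straighten the local invariant manifolds and linearize $F$ on the unstable one. Then $F=(\sigma\xi(1+\eta\varphi_0),\eta\varphi_2)$, with analytic $\varphi_0,\varphi_2$.

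Replace $\xi$ by $\xi\prod_{j\ge0}(1+\eta_j\varphi_0(0,\eta_j))$, where $(0,\eta_j)=F^j(0,\eta)$. The factor multiplying $\sigma\xi$ now equals one on both axes. Hence $F=(\sigma\xi(1+\xi\eta\varphi_1),\eta\varphi_2)$.

After a change of scale this holds on the complex bidisc of radius 4, for complex $\omega$ near the given value, with $|\varphi_2|\le\lambda$. Start at $(\sigma^{-n}\xi,\eta)$ with $|\xi|,|\eta|\le2$ and $n$ large. By induction, $|\xi_j|\le3|\sigma|^{j-n}$ and $|\eta_j|\le2\lambda^j$ for $j\le n$, because these bounds give $\sum|\xi_j\eta_j|=O(|\sigma|^{-n})$. This proves (5), and Cauchy's estimates give the derivatives. ∎

"The square" will mean $|\xi|,|\eta|<1$. For fixed $\varepsilon$ and $\beta$, call $\omega=(h,w)$ *marked* if for some $k$ the point $F^k(o)$ lies on the $\eta$-axis in the square, and

- (M1) both partial derivatives $L_1,L_2$ of $\xi\circ F^k$ with respect to $x,y$ at $o$ are nonzero;
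- (M2) the function $\chi(\omega)=\xi(F^k(o))$ has nonzero gradient, and $p$ has a quadratic homoclinic tangency that unfolds generically along the curve $\chi=0$.

These conditions are unchanged if $k$ is increased, or if $\xi$ is replaced by another defining function of the local stable manifold. By Theorem N, arbitrarily near a marked parameter there are arcs of $\chi=0$ in which marked parameters are dense.

**Lemma 2:** *There are $\varepsilon>0$, $\beta\ne0$ and a marked parameter at which $a,b,c,d\neq0$, the saddle $p$ satisfies the hypothesis of Lemma 1, and $p$ has a transverse homoclinic point.*

*Proof:* We have $f_h^3(0)+f_h^2(0)=h(h^3+2h^2+2h+2)$. The cubic has positive derivative, so its real root $h_0\approx-1.544$ is simple. At $h_0$, the point $f_h^3(0)\approx-0.839$ is the negative fixed point $s_*$, with multiplier about $-1.68$. The function
$$f_h^4(0)-f_h^3(0)=f_h^3(0)^2-f_h^2(0)^2$$
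has a simple zero at $h_0$, and therefore so has $f_h^3(0)-s_*(h)$. Also $(f_{h_0}^3)''(0)\ne0$.

The backward orbit of $0$ under $s\mapsto-\sqrt{s-h_0}$ stays in $[-5/4,0]$. It converges to $s_*$, since this branch is monotone and $f_{h_0}$ has no 2-cycle of negative points. Thus an iterate of $f_{h_0}$ has a nondegenerate critical point as near $s_*$ as we wish, with critical value $s_*$. That value moves relative to $s_*$ at nonzero speed as $h$ varies.

Fix a small $\varepsilon$, and now write $s_*$ for the corresponding fixed point of $\tilde f$. By (4), the same facts hold for $\tilde f$ along the curve $w=s_*(h,w)$.

For $\beta=0$, the map $F$ has a fixed point $p$ with eigenvalues $\tilde f'(s_*)$ and $0$, and with local stable manifold $s=s_*$. On the curve just named, $F(o)=p$. The function $s(F(o))-s_*=\tilde f(w)-s_*$ has nonzero derivative in $w$. The differential of $s\circ F$ at $o$ is $\tilde f'(w)\,ds$, and both of its components are nonzero. So (M1) and (M2) hold, with the tangency understood as a nondegenerate critical point, with value zero, of $s\circ F^l-s_*$ on the local unstable manifold.

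Local invariant manifolds of a hyperbolic fixed point depend smoothly on parameters, for noninvertible maps as well. The implicit function theorem therefore gives a marked parameter for small $\beta\ne0$, with $\lambda_0$ as small as required.

Finally, move to a marked parameter inside a Newhouse interval of $\chi=0$. Unfolding its tangency gives a subinterval with transverse homoclinic points, and that subinterval contains marked parameters. ∎

From now on, except in section 4, $\omega$ stays in a small neighbourhood of this parameter in which the chart and the transverse homoclinic point persist. Let
$$\mathcal H=\{\xi\in(-1,1):\ (\xi,0)\text{ is a transverse homoclinic point}\}.$$
Then $\mathcal H\neq\emptyset$. Call an attractive cycle *accessible* if $B(z)$ meets $W^u$ for one, and hence each, of its points $z$. Accessibility persists under perturbation.

**Lemma 3:** *(a) An analytic path in the square that meets the $\eta$-axis, but is not contained in it, crosses $W^s$ transversally at an interior point.*

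*(b) If $z$ lies on an accessible cycle, then $\mathcal H$ is contained in the closure of $\{\xi:(\xi,0)\in B(z)\}$.*

*Proof:* (a) Take $\xi_0\in\mathcal H$. The $\xi$-coordinate of the path $(\xi(t),\eta(t))$ has a zero $t_0$ of finite order. For large $n$ of a suitable parity, the equation $\sigma^n\xi(t)=\zeta$ has a solution $t_n(\zeta)$ for $\zeta$ near $\xi_0$, and $t_n\to t_0$ in $C^1$. By (5), the curves $E_n(\zeta,\eta(t_n(\zeta)))$ converge in $C^1$ to $(\zeta,0)$. They therefore cross $W^s$ transversally.

(b) By backward iteration, for each phase $F^jz$ the set $B(F^jz)$ contains a point $(\xi_j,0)$ with $|\xi_j|<1/2$. A short interval about a point of $\mathcal H$ is mapped by some $F^l$ to a path in the square on which $\xi$ takes both signs. For large $n$, take $j\equiv l+n$ modulo the period, and choose a point of the path with $\sigma^n\xi=\xi_j$. By (5), its image under $F^n$ lies in $B(F^{l+n}z)$. ∎

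Suppose now that at $\omega_0$ there is a quadratic tangency at $(\xi_*,0)$, with $|\xi_*|<1/2$. Choose $l$ so that $F^l=(U,V)$ maps this point to the $\eta$-axis in the square. Let $\xi_\omega$ be the nearby critical point of $U(\cdot,0)$, and let $D(\omega)$ be its critical value. Put $\kappa=\frac12U_{\xi\xi}(\xi_*,0)$ at $\omega_0$, and
$$X=\kappa\sigma^n(\xi-\xi_\omega),\qquad Y=|\sigma|^{3n}\eta,\qquad M_n=|\kappa||\sigma|^n/20 .$$

**Lemma 4:** *Let $\nu\in\mathbb R$. There are open sets $I_n$ of parameters, shrinking to $\omega_0$, that for large $n$ meet any given curve along which the tangency unfolds generically. Uniformly for $\omega\in I_n$, the maps $R_n=F^{n+l}$, written in the coordinates $(X,Y)$, converge to $(X^2+\nu,0)$ in $C^2$ on compact sets. Moreover, uniformly for $X^2\le4M_n$ and $|Y|\le1$,*
$$R_n(X,Y)=\big(\nu+X^2+o(1)(1+X^2),\ o(1)\big). \tag{6}$$

*Proof:* Let $V_\omega=V(\xi_\omega,0)$. Write $E_n^1$ for the first component of $E_n$, and put
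$$\nu_n(\omega)=\kappa\sigma^n\big(E_n^1(\sigma^nD,V_\omega)-\xi_\omega\big).$$
Define $I_n$ by the inequalities $|\omega-\omega_0|<1/n$, $|\sigma^nD|<2/3$ and $|\nu_n-\nu|<1/n$. Along an unfolding curve, $\sigma^nD$ runs through $(-2/3,2/3)$ on an exponentially short arc. By (5), $\nu_n$ takes the value $\nu$ on that arc.

Taylor's formula gives, on the stated region,
$$\kappa\sigma^n(\sigma^nU-\sigma^nD)=X^2+o(1)(1+X^2),\qquad \sigma^n(V-V_\omega)=O(1+|X|).$$
In particular $|\sigma^nU|<1$, so $F^{n+l}=E_n(\sigma^nU,V)$. Now (6) follows from (5), because the gradient of $E_n^1$ tends to $(1,0)$ and $|\sigma|^{3n}\lambda^n\to0$.

On compact sets the first displayed expression converges to $X^2$ in $C^2$, and the second is bounded in $C^2$. The same substitution then gives $C^2$ convergence. ∎

Let $x_p$ be the $x$-coordinate of $p$. A cycle is *readable* if it has points on both sides of the line $x=x_p$.

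**Corollary 1:** *For $\nu=0$, large $n$ and $\omega\in I_n$, there is an accessible, readable attractive cycle. It is distinct from the continuations of any finitely many attractive cycles present at $\omega_0$.*

*Proof:* The map $R_n$ is a contraction of $[-1/4,1/4]^2$ into itself. This box meets $Y=0$, which lies in $W^u$. We obtain an accessible attractive cycle.

For fixed $j\ge0$, its point $j$ steps before the return to the box tends to $(\sigma^{-j}\xi_*,0)$, by (5). Taking $j=0$ shows that the cycle is new. Since $b,c\ne0$, neither eigenvector of $DF(p)$ is parallel to a coordinate axis. As $\sigma<0$, two consecutive large values of $j$ give points on opposite sides of $x=x_p$. ∎

## 4 Quantitative analysis

We first construct thick Cantor sets.

**Lemma 5:** *There is an absolute constant $C_0$ with the following property. Let $k\ge4$ and $\gamma=2^{-k}$. Let $R$ be within $\gamma^{C_0}$ of $(X^2-2,0)$ in $C^2$ on $[-3,3]\times[-1,1]$. Then there is a $1/(25\gamma)$-thick Cantor set $K\subset[-3/2,3/2]$ whose convex hull contains $[-1,1]$.*

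*It is defined by nested intervals, called cylinders, each between $\gamma/3$ and $3\gamma$ times as long as its parent. For a cylinder $C$ of level $n\geq1$, the map $R^{kn}$ takes $C\times\{0\}$ onto a graph in $|Y|\le1$ over an interval containing $[-3/2,3/2]$. On the part lying over $[-3/2,3/2]$, its distortion is bounded by an absolute constant.*

*Proof:* In the coordinate $\theta$ given by $X=-2\cos\pi\theta$, the $k$-th iterate of $X^2-2$ maps each dyadic interval of length $\gamma$ affinely onto $[0,1]$. Let $J=[\gamma,1-\gamma]$. Each dyadic interval inside $J$ contains a concentric interval $J_i$ that is mapped onto $J$.

Consider the slightly larger intervals that are mapped onto $[\gamma/2,1-\gamma/2]$. Over them, $R^k$ differs from the affine model by at most $\gamma^{C_0-C_1}$ in $C^2$, with $C_1$ absolute. Indeed, the derivatives of the iterates and of the coordinate changes are bounded by fixed powers of $1/\gamma$.

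Call a graph $Y=\phi(\theta)$ over $J$ *flat* if $|\phi|,|\phi'|,|\phi''|\le1$. For large $C_0$, every flat graph has, over an interval close to each $J_i$, a subarc that $R^k$ maps onto a flat graph. The induced map of $\theta$ is $C^2$-close to the affine one.

Starting from $Y=0$ and iterating defines the cylinders. The lengths of the successive images of a cylinder grow geometrically. Summing the variations of the logarithm of the derivative therefore shows that all compositions have distortion $1+O(\gamma^{C_0-C_1})$.

Consequently, measured in $\theta$, the children of a cylinder $C$ have lengths between $\gamma|C|/2$ and $2\gamma|C|$. Each remaining component of $C$ has length at most $3\gamma^2|C|$. By summing a geometric series, the limit set comes within $4\gamma^2|C|$ of both ends of $C$.

A gap $G$ between two consecutive children thus has length at most $5\gamma^2|C|$. On each side it adjoins an interval of length at least $\gamma|C|/3$ that contains only gaps of deeper levels. Given two gaps, apply this to the one of deeper level. We find that the limit set is $1/(15\gamma)$-thick.

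Keep only the first-level cylinders in $1/4\le\theta\le3/4$. There $dX/d\theta$ varies by a factor of at most $\sqrt2$, and the assertions follow. ∎

The next lemma explains how a few input weights can meet many requirements.

**Lemma 6:** *Let $0<\Delta\le1$, and let $\ell_1,\dots,\ell_N$ be affine functions on a Euclidean space, with $|\nabla\ell_j|<1/\Delta$. Suppose that there are unit vectors $e,e_1,\dots,e_N$ with*
$$\nabla\ell_j\cdot e=1,\qquad \nabla\ell_i\cdot e_i=0,\qquad|\nabla\ell_j\cdot e_i|>\Delta\quad(j\ne i).$$
*Put $\rho=\Delta^2/(13N)$. Let $K$ be $\rho^{-3}$-thick, with convex hull $H$. Let $\mathcal B_0$ be a closed ball of radius at least $\rho|H|$ that every $\ell_j$ maps into $H$.*

*If $O_1,\dots,O_N\subset\mathbb R$ have closures containing $K$, and all but possibly $O_N$ are open, then some $\zeta\in\mathcal B_0$ satisfies $\ell_j(\zeta)\in O_j$ for all $j$.*

*Proof:* Call a ball in $\mathcal B_0$ of radius $r$ *good for $j$* if its image under $\ell_j$ meets no gap of length at least $\rho r$. Bounded gaps have length at most $\rho^3|H|$, so $\mathcal B_0$ is good for all $j$.

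*Shrinking step.* Let $\mathcal B$ have radius $r$ and be good for all $j>i$. Let $\zeta'$ be within $r/4$ of its centre. We claim that for some $t\in[0,r/4]$, the ball of radius $\rho r$ about $\zeta'+te_i$ is good for all $j>i$. This ball lies in $\mathcal B$.

The interval $\ell_j(\mathcal B)$ has length at most $2r/\Delta$, whereas gaps of length at least $\rho^2r$ are at least $r/\rho$ apart. So it meets at most one such gap, and that gap is shorter than $\rho r$. The gap excludes an interval of values of $t$ of length at most
$$(\rho r+2\rho r/\Delta)/\Delta\le3\rho r/\Delta^2 .$$
Together the indices exclude length at most $3r/13<r/4$, which proves the claim.

*Stage $i$.* Suppose that the current ball, of radius $r$, is good for all $j\ge i$. Moving its centre by at most $r/8$ in the direction $\pm e$ makes $\ell_i$ sweep an interval of length $r/4>\rho r$. This interval meets $K$. Hence there is a $\zeta'$ within $r/4$ of the centre with $\ell_i(\zeta')\in O_i$. If $i=N$, we are done.

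Otherwise apply the shrinking step at $\zeta'$, and then repeatedly at the successive centres. The value of $\ell_i$ at the centre does not change. Since $O_i$ is open, we eventually obtain a ball that $\ell_i$ maps into $O_i$ and that is good for all $j>i$. Proceed to stage $i+1$. ∎

The proof is effective. If $\ell_i(\zeta')$ is the midpoint of an interval of length $\vartheta r$ in $O_i$, with $\vartheta\le1$, then stage $i$ can be completed with radius at least $\rho\vartheta\Delta r/2$.

**Theorem 1:** *Every $m$-state machine, over any finite alphabet, is implemented by a network (1) with delay $T=O(m^2)$ and weights of $O(m^2)$ binary digits. The implementation tolerates noise of size $2^{-O(m^2)}$. The recurrent weights and the biases depend only on $m$, and the implied constants are absolute.*

*Proof:* Let $P=Cm$, with $C$ a large absolute constant.

*The cycle.* For $h\in[-2,-1]$, put $s_0=0$ and $s_{j+1}=\sqrt{s_j-h}$. The number $s_{P-1}+h$ is negative at $h=-2$ and positive at $h=-1$. Choose $h$ at which it vanishes. Then $f=f_h$ has the cycle
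$$0\to h\to s_{P-2}\to\dots\to s_1\to0$$
of period $P$.

The $s_j$ increase to the positive fixed point $\bar s\le2$, and each step at least halves the distance to it. Hence
$$h+2=(2-\bar s)(1+\bar s)\le2\bar s(2-\bar s)=2(\bar s+h)\le2^{3-P}.$$
Also $s_{j+1}-s_j\ge4^{-j}$. Represent the states by $s_1,\dots,s_m\in[1,2]$, with the accepting ones last. A threshold on $s$ then gives the output.

The interval $[-\bar s,\bar s]$ is invariant, and $|f'|\le4$ on it. Thus $|f^P(s)|\le4^Ps^2$. An orbit entering the *trap* $|s|\le4^{-P}/2$ is within $2^{-2^j}$ of the cycle after $j$ more periods.

*The pulses.* Use (3) with $\beta=0$ and $w=h$. The pulse $v=(2\varepsilon r_1+\varepsilon^2r_0,\,3\varepsilon r_1)$ sends $s$ to $h+r_0+(s+r_1)^2+O(\varepsilon)$. Up to $O(\varepsilon)$, we can therefore send each $s_q$ to
$$\ell_q(\zeta)=s_q^2+\zeta_1s_q+\zeta_0,$$
for any bounded $\zeta$.

These functions satisfy the hypothesis of Lemma 6 with $\Delta=4^{-m}$. They map the ball of radius $1/10$ about $(\zeta_0,\zeta_1)=(1/2,-2)$ into $[-1,1]$. Lemma 5, applied to $(f(X),0)$ with $k=O(m)$, gives a sufficiently thick $K$ if $C$ is large.

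*Steering.* The backward orbit of $0$ under $s\mapsto-\sqrt{s-h}$ stays in $[-\sqrt2,0]$. So for each $j<P$, the interval $[-3/2,3/2]$ contains an interval of length $4^{-2P}$ that $f^j$ maps into the trap.

By Lemma 5, a cylinder of level $n$ therefore contains an interval of relative length $2^{-O(m)}$ that enters the trap within $kn+P$ steps, at any prescribed time modulo $P$. An interval of radius $r/8\le1$ about a point of $K$ contains a cylinder of length $2^{-O(m)}r$.

For each symbol $\alpha$, run all $m$ stages of Lemma 6, steering $\ell_q$ into phase with $f(s_{\delta(q,\alpha)})$. Each stage reduces the radius by a factor $2^{O(m)}$. We obtain $\zeta$ and $r=2^{-O(m^2)}$ such that the $10r$-neighbourhood of each $\ell_q(\zeta)$ enters the trap, in the correct phase, within $O(m^2)$ steps. After $O(\log m)$ more periods, its image is within $r/2$ of the cycle.

Let $T=O(m^2)$ be a sufficiently large multiple of $P$, and let $D_q=\{z\in[0,1]^2:|s(z)-s_q|\le r\}$. Over $T$ steps, the errors $O(\varepsilon)$ in (4) accumulate to $O(5^T\varepsilon)$. Hence (2) holds for a suitable $\varepsilon=2^{-O(m^2)}$. Errors of size $\varepsilon^3$ in the weights or activations change $s$ by only $O(\varepsilon)$, which gives the remaining assertions. ∎

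**Corollary 2:** *With unrestricted delay, two neurons suffice for every machine, and some machines need two.*

*Proof:* For one neuron the map $\Phi=F^{T-1}F_v$ is monotone, so $\Phi^2$ is nondecreasing. The sequence $\Phi^{2n}(x)$ is then monotone, and a threshold output along it is eventually constant. One neuron therefore cannot accept exactly the strings whose length is divisible by three. ∎

Some growth of the delay is unavoidable. On input sequences of length $L$, a fixed sigmoid architecture has Vapnik–Chervonenkis dimension $O(L^2)$ [12]. Machines with $m$ states shatter the binary strings of length $\lfloor\log_2m\rfloor-1$. Thus two neurons need $T=\Omega(\sqrt m/\log m)$ for some machines.

## 5 Creation of a universal network through homoclinic bifurcations

We now combine the two preceding sections. By Lemma 3(b), the closure of $\mathcal H$ lies in the boundary of every accessible basin. We show that it can be made arbitrarily thick.

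**Lemma 7:** *In the setting of Lemma 4, let $\tau>0$. For a suitable $\nu$, all large $n$ and all $\omega\in I_n$, the closure of $\mathcal H$ contains a $\tau$-thick Cantor set $K\subset(-1,1)$.*

*Proof:* Choose $k\ge4$ with $1/(25\gamma)\ge\tau$. Choose $\nu<-2$ so close to $-2$ that Lemma 5 applies to $R_n$ for large $n$. Since $X$ is affine in $\xi$, this gives a $\tau$-thick set on the $\xi$-axis, near $\xi_*$. It is enough to show that every cylinder contains a point of $\mathcal H$.

Call a path in $|Y|\le1$ an *$r$-path* if its $X$-coordinate covers $[0,r]$. The interval $[-3/2,0]$ contains a negative fixed point of $X^2+\nu$, and the orbit of $0$ tends to infinity. Hence, for large $n$, a fixed iterate of $R_n$ takes any graph over this interval in $|Y|\le1$ to a 3-path. So each cylinder has an image containing a 3-path.

By (6), if $3\le r\le2\sqrt{M_n}$, the image of an $r$-path contains an $r^2/2$-path. Repeating this, we obtain an $M_n$-path. In the original coordinates, it runs within $|\sigma|^{-3n}$ of the $\xi$-axis, from $\xi_\omega$ to one of $\xi_\omega\pm1/20$.

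At $\omega_0$, apply Lemma 3(a) to the $F^l$-images of short segments ending at $\xi_*$. We find points of $\mathcal H$ in both $(\xi_*-1/20,\xi_*)$ and $(\xi_*,\xi_*+1/20)$. Near each of them, a fixed iterate of $F$ takes values in the square, and its $\xi$-coordinate changes sign along the axis.

For large $n$, that coordinate also changes sign along a piece of our $M_n$-path, which is analytic. By Lemma 3(a) the path crosses $W^s$ transversally, and hence so does the cylinder. ∎

Say that a pulse $v$ *realizes* a map $\pi$ between points of attractive cycles if $F_v(z)\in B(\pi(z))$ for every $z$ in its domain. For a finite domain, this property persists under small changes of the weights.

**Lemma 8:** *Let $\omega_0$ be marked, and let $A$ be a finite union of accessible cycles. Arbitrarily near $\omega_0$ there is a marked parameter at which every map $\pi:A\to A$ is realized by a pulse.*

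*Proof:* Let $k,\chi,L_1,L_2$ be as in (M1) and (M2). Introduce a variable $\zeta_0$, and two variables $\zeta_{\pi,1},\zeta_{\pi,2}$ for each $\pi$. Consider the linear forms $\ell_0=\zeta_0$ and
$$\ell_{\pi,z}=\zeta_0+L_1e^{u_1(z)}\zeta_{\pi,1}+L_2e^{u_2(z)}\zeta_{\pi,2}\qquad(z\in A). \tag{7}$$
They are pairwise distinct, since $L_1L_2\ne0$ and $z\mapsto(u_1,u_2)$ is injective. All have coefficient one on $\zeta_0$, so no two are proportional. They therefore satisfy the hypothesis of Lemma 6 for all sufficiently small $\Delta$, uniformly for $\omega$ near $\omega_0$.

For any interval $H$, consider the ball of radius $r=\rho|H|$ whose centre has $\zeta_0$ at the midpoint of $H$ and all other coordinates equal to $2r$. Since $\rho/\Delta\to0$ as $\Delta\to0$, we may fix $\Delta$ so small that all the forms map this ball into $H$. Throughout the ball, $\zeta_{\pi,i}>0$.

*Solving the linear problem.* Move along $\chi=0$ to a marked parameter inside a Newhouse interval. By Lemma 7 and the density of marked parameters, there is a nearby marked $\omega_1$ at which $\overline{\mathcal H}$ contains a $\rho^{-3}$-thick set.

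Apply Lemmas 3(b) and 6 at $\omega_1$, treating $\ell_0$ last. We obtain $\zeta$ with
$$\zeta_0\in\mathcal H,\qquad\zeta_{\pi,i}>0,\qquad|\ell_{\pi,z}(\zeta)|<1,\qquad(\ell_{\pi,z}(\zeta),0)\in B(F^k\pi(z)) \tag{8}$$
for all $\pi$ and $z$. From here on, $n$ runs through large even multiples of all the periods in $A$.

*Moving the corner.* By (M2), the tangency at $\omega_1$ persists along a curve $D=0$ transverse to $\chi=0$. Parametrize this curve by $\chi$. For $\chi=O(\sigma^{-n})$, the derivative of $\sigma^n\chi$ along it is $\sigma^n(1+o(1))$. For $t$ near $\zeta_0$, there is thus a point $\omega_n(t)$ on the curve with $\sigma^n\chi=t$, and $\omega_n(t)\to\omega_1$ in $C^1$. By (5), at these parameters $F^{k+n}(o)\to(t,0)$ in $C^1$ as a function of $t$.

Since $\zeta_0\in\mathcal H$, some $F^j$ maps $(\zeta_0,0)$ to the $\eta$-axis in the square. The function $\tilde U=\xi\circ F^j$ has $\tilde U_\xi\ne0$ there. Hence
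$$\tilde\chi=\xi(F^{k+n+j}(o))$$
has a simple zero along $D=0$, at some $t_n\to\zeta_0$.

At $\omega_n=\omega_n(t_n)$, the gradients of $\tilde\chi$ and $D$ are therefore independent. This is (M2) for the iterate $k+n+j$. By (5), the differential of $\xi\circ F^{k+n+j}$ at $o$ is
$$\sigma^n\big(\tilde U_\xi\cdot(L_1,L_2)+o(1)\big),$$
which gives (M1). So $\omega_n$ is marked.

*The pulses.* At $\omega_n$, define $v=v_\pi$ by $v_i=\ln(\sigma^{-n}\zeta_{\pi,i})$. These inputs drive both neurons into saturation:
$$F_v(z)=\sigma^{-n}\big(\zeta_{\pi,1}e^{u_1(z)},\ \zeta_{\pi,2}e^{u_2(z)}\big)+O(\sigma^{-2n}). \tag{9}$$
Expanding $\xi\circ F^k$ at $o$ gives $\sigma^n\xi(F^kF_v(z))\to\ell_{\pi,z}(\zeta)$. Then (5) gives
$$F^{k+n}F_v(z)\to(\ell_{\pi,z}(\zeta),0).$$
By (8) and the persistence of basins, for large $n$ this point lies in $B(F^k\pi(z))=B(F^{k+n}\pi(z))$. Thus $F_v(z)\in B(\pi(z))$ for all of the finitely many pairs $\pi,z$. ∎

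**Theorem 2:** *There are nonzero weights $a,b,c,d$ and biases $t_1,t_2$ for which $F$ has infinitely many readable attractive cycles $A_1,A_2,\dots$ with the following property. For every finite $S\subset\bigcup_jA_j$ and every map $\pi:S\to\bigcup_jA_j$, there is a pulse $v\in\mathbb R^2$ such that*
$$|F^n(F_v(z))-F^n(\pi(z))|\to0\qquad\text{for all }z\in S.$$

*Proof:* We construct nested closed discs $\Omega_j$ in the $(h,w)$-plane, each with a marked parameter in its interior. Throughout $\Omega_j$, the cycles $A_1,\dots,A_j$ will be distinct, attractive, accessible and readable, and every map of their union into itself will be realized by a pulse. Lemma 2 provides $\Omega_0$.

Given $\Omega_j$, take a marked parameter in a Newhouse interval of its curve $\chi=0$, inside $\Omega_j$. Corollary 1 gives an open subinterval on which there is a new cycle $A_{j+1}$. This subinterval contains a marked parameter.

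Lemma 8 gives a nearby marked parameter at which all maps of $A_1\cup\dots\cup A_{j+1}$ into itself are realized. The required properties persist on a small disc $\Omega_{j+1}\subset\Omega_j$ about it.

Take a parameter in $\bigcap_j\Omega_j$. Any $\pi$ as in the statement extends to a map of some $A_1\cup\dots\cup A_j$ into itself, and is therefore realized. ∎

**Corollary 3:** *The network of Theorem 2 implements every finite state machine asynchronously. Its recurrent weights, its biases and its output function $x-x_p$ are the same for all machines. The input weights, the delay and the noise tolerance depend on the machine.*

*Proof:* Represent state $q$ by the cycle $A_q$. Choose $z_q\in A_q$ with $x>x_p$ if $q$ is accepting, and with $x<x_p$ otherwise. For each symbol $\alpha$, let $v_\alpha$ realize the map that sends all of $A_q$ to $z_{\delta(q,\alpha)}$, for every $q$.

Choose small disjoint compact neighbourhoods $D_q$ of the cycles such that
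$$F(D_q)\subset\operatorname{int}D_q,\qquad F_{v_\alpha}(D_q)\subset B(z_{\delta(q,\alpha)}).$$
If $T-1$ is a large multiple of all the periods, then $F^{T-1}F_{v_\alpha}(D_q)$ lies as near $z_{\delta(q,\alpha)}$ as we wish. This gives (2) and the correct output. ∎

The marking of parameters served to align the saturated state $o$ with a basin boundary. A second input step can do this instead, and universality then becomes generic.

**Theorem 3:** *There is a nonempty open set $\mathcal U\subset\mathbb R^6$ of weights and biases, and a residual subset of $\mathcal U$, on which the following holds. The map $F$ has infinitely many readable attractive cycles, with union $A$, such that for every finite $S\subset[0,1]^2$ and every $\pi:S\to A$ there are inputs $v,v'$ with*
$$F_{v'}F_v(z)\in B(\pi(z))\qquad\text{for all }z\in S.$$
*Each such network implements every finite state machine asynchronously, with pulses lasting two steps.*

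*Proof:* Near the parameter of Lemma 2, take $D$ as one of six coordinates. By Theorem N, each line on which the other five are constant contains a Newhouse interval with rational endpoints. By Baire's theorem, one interval serves for a set of lines that is dense in some open set. This gives an open $\mathcal U$ in which generically unfolding tangencies are dense.

By Corollary 1 and Lemma 7, for each $j$ there is an open dense subset of $\mathcal U$ on which there are $j$ accessible readable cycles and $\overline{\mathcal H}$ contains a $j$-thick set in $(-1,1)$. Take $F$ in the intersection of these subsets, and let $A$ be the union of its accessible readable cycles.

Put $(L_1,L_2)=\sigma\,d\xi_p$. Both components are nonzero, because the stable direction at $p$ is not parallel to a coordinate axis. As in Lemma 8, the forms
$$\ell_z=\zeta_0+L_1e^{u_1(z)}\zeta_1+L_2e^{u_2(z)}\zeta_2\qquad(z\in S)$$
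satisfy the hypothesis of Lemma 6. So there is a $\zeta$ with $\zeta_1,\zeta_2>0$, $|\ell_z(\zeta)|<1$ and $(\ell_z(\zeta),0)\in B(\pi(z))$ for all $z\in S$.

Let $n$ be a large even multiple of the periods of the targets, and put $v_i=\ln(\sigma^{-n}\zeta_i)$. Choose $v'$ so that $F_{v'}(o)$ has chart coordinates $(\sigma^{-n}\zeta_0,0)$. This is possible because $v'\mapsto F_{v'}(o)$ maps onto $(0,1)^2$.

Since $F_{v'}(o)\to p$, formula (1) shows that $DF_{v'}(o)\to DF(p)$. By (9) and (5),
$$F^nF_{v'}F_v(z)\to(\ell_z(\zeta),0).$$
This proves the first assertion. The second follows as in Corollary 3. ∎

## 6 Conclusion

When symbols may be spaced out in time, the worst-case neural complexity of finite state machines is exactly two logistic neurons. This remains true if states must be held by attractors, if there is no clock, and if the recurrent weights are fixed before the machine is known. The mechanism is a sequence of homoclinic bifurcations, which supplies both the attractors and a common basin boundary thick enough to steer any finite set of states.

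The cost appears in time and precision. For clocked inputs both are polynomial, and the worst-case delay lies between the orders $\sqrt m/\log m$ and $m^2$. The asynchronous network is obtained by a limiting argument, and we have no bounds for it. It remains to be seen whether polynomial bounds hold there too, and whether the networks of Theorem 2 or Theorem 3 occupy a set of weights of positive measure.
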